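\documentclass[12pt]{amsart}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\rr}{{\mathbb R}}
\newcommand{\nat}{{\mathbb N}}
\newcommand{\Exp}{\mathbb E}
\newcommand{\Ot}{\widetilde O}
\newcommand{\eps}{\varepsilon}

\begin{document}
\sloppy
\title[Compound distributions with arbitrary claim numbers]{On the evaluation of compound distributions\\ with arbitrary claim numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Panjer's recursion yields the first $n$ probabilities of a compound distribution in $O(n^2)$ operations, but only for special claim numbers. For positive integer claim sizes and an arbitrary claim number distribution we give a recursion without subtractions that takes $O(n^2\log n)$ operations. Among algorithms that only add and multiply this is optimal up to the logarithm. Again for arbitrary claim numbers, we show that $n(b+\kappa)$ bit operations, up to polylogarithmic factors, give all $n$ probabilities with relative error $2^{-b}$, provided that the claim size probabilities are within a factor $e^\kappa$ of their log-concave majorant. Borel summands satisfy this with $\kappa=O(\log n)$. For tail probabilities a weaker condition suffices, which the empirical distribution of any $\ell$ claim sizes satisfies with $\kappa=\log\ell$. Without any condition on the claim sizes, a relatively accurate algorithm for the $n$ probabilities with exponent below two would refute the min-plus convolution hypothesis.
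\end{abstract}

\maketitle
\allowdisplaybreaks

\section{Introduction}

The total claim size of an insurance portfolio is usually modeled as a random sum
$$T=\sum_{i=1}^ZU_i,$$
where the claim sizes $U_1,U_2,\ldots$ are i.i.d.\ with values in $\nat=\{1,2,\ldots\}$ and are independent of the claim number $Z\in\nat_0$. Fix $n\geq2$. Let $p(m)=P\{Z=m\}$ and $f(j)=P\{U_1=j\}$ for $m,j\leq n$, and let both sequences vanish for larger arguments. A basic task of risk theory is to compute
\begin{equation}\label{q}
q(k)=P\{T=k\}=\sum_{m=0}^np(m)f^{*m}(k)\quad\text{ for }k=0,\ldots,n.
\end{equation}
Direct evaluation takes of order $n^3$ operations. Since rare events matter, the results should have a small \emph{relative} error.

Two methods compete; see Embrechts and Frei \cite{EF}. The first is Panjer's recursion \cite{Pan}, which takes $O(n^2)$ operations if $p(m)=(\alpha+\beta/m)p(m-1)$. It is stable for Poisson and negative binomial claim numbers, but subtractions make it unstable in the binomial case \cite{PW}. A large literature extends the recursion to further classes of claim numbers; see Hesselager \cite{Hes} and the monograph \cite{SV}. Gerhold, Schmock and Warnung \cite{GSW} remove the subtractions for several families by passing through a chain of related claim number distributions. Finner, Kern and Scheer \cite{FKS} treat claim numbers that are themselves compound with Borel summands. Their Theorem 4.1 allows a parameter of the claim number to change in each step. The resulting triangular scheme again takes of order $n^3$ operations. For general $p$, the best bound without subtractions that we know of is $O(n^{5/2})$, from the baby-step giant-step method in Brent and Kung \cite{BK}.

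The second method is the fast Fourier transform. It is nearly linear in $n$, but it controls absolute errors. To resolve a probability of size $e^{-n}$ it needs of order $n$ digits, and the cost is quadratic again. Likewise, the nearly linear bound of Kinoshita and Li \cite{KL} for composing power series counts exact arithmetic operations. Exponential tilting reduces aliasing \cite{GH} and restores relative accuracy in a chosen range of $k$ \cite{Kei,WK}. For a single convolution, van der Hoeven \cite{vdH} combines many tilts and obtains errors that are small compared to a log-concave majorant of the result. For an irregular claim number, however, $q$ can lie far below its log-concave majorant.

We show that neither method needs any assumption on the claim number.

Our starting point is that \emph{every} claim number fits into the scheme of \cite{FKS}, with the order of a derivative as the changing parameter. In Section 2 we sort the claims by size, so that large claims take part in only a few steps of that scheme. This gives a recursion without subtractions for arbitrary $p$ and $f$, with $O(n^2\log n)$ operations and linear storage. The same number of operations suffices for the branching model of \cite{FKS} with arbitrary distributions of initial and consequential claims.

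In Section 3 we obtain relative accuracy in nearly linear time. If $f$ is within a factor $e^\kappa$ of its log-concave majorant, all of \eqref{q} is computed to $b$ significant bits with $n(b+\kappa)$ bit operations, up to polylogarithmic factors. For Borel summands and for discretized Pareto, lognormal or gamma claims, $\kappa$ is itself polylogarithmic, so the cost is essentially that of writing down the answer. For the tail probabilities $P\{T>k\}$ we also cover all empirical claim size distributions, whatever gaps their support has.

Section 4 contains lower bounds and an overview. The numerical subroutines that we take from the literature are stated in the Appendix.

\section{A recursion of Panjer type for arbitrary claim numbers}

Let $G(y)=\sum_mp(m)y^m$ and $F(z)=\sum_jf(j)z^j$, so that $q(k)$ is the coefficient of $z^k$ in $G(F(z))$ for $k\leq n$. The polynomials $G_r=G^{(r)}/r!$ satisfy
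\begin{equation}\label{Gr}
G_r(0)=p(r)\quad\text{ and }\quad G_r'=(r+1)G_{r+1}.
\end{equation}
For their coefficients this reads $p_r(m)=\frac{r+1}m\,p_{r+1}(m-1)$, a relation of the kind used in Section 4 of \cite{FKS}.

Put $\nu=\lceil\log_2(n+1)\rceil$ and
$$r_{2^\nu}=0,\qquad r_d=r_{2d}+\lfloor n/d\rfloor\quad\text{ for }d=2^{\nu-1},\ldots,4,2,1.$$
The recursion runs through the stages $d=1,2,4,\ldots,2^{\nu-1}$, and stage $d$ brings in the claims with sizes in $[d,2d)$. It starts from
$$v(d,r_d;k)=w(d,r_d;k)=\begin{cases}p(r_1)\,1_{\{k=0\}}&\text{ if }d=1,\\ w(d/2,r_d;k)&\text{ if }d>1.\end{cases}$$
For $r=r_d-1,\ldots,r_{2d}$ it sets $v(d,r;0)=w(d,r;0)=p(r)$ and, for $k=1,\ldots,n$,
\begin{align}
v(d,r;k)&=\frac{r+1}{k}\sum_{j=1}^{\min(d-1,k)}jf(j)\,v(d,r+1;k-j),\label{v}\\
w(d,r;k)&=v(d,r;k)+\frac{r+1}{r+1-r_{2d}}\sum_{j=d}^{\min(2d-1,k)}f(j)\,w(d,r+1;k-j).\label{w}
\end{align}
Only the data and positive rational constants enter, and they are only added and multiplied.

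\begin{theorem}\label{rec}
For arbitrary nonnegative $p$ and $f$ we have $q(k)=w(2^{\nu-1},0;k)$ for $k=0,\ldots,n$. The recursion takes at most $2n^2\log_2n+O(n^2)$ multiplications, at most as many additions, and storage for $O(n)$ numbers.

Suppose it is run in floating point arithmetic with unit roundoff $u$, without underflow or overflow, with correctly rounded data and constants, and with sums formed along balanced binary trees. Then every $q(k)$ has relative error at most $(1+u)^{16n+1}-1$.
\end{theorem}
\begin{proof}
We calculate with power series modulo $z^{n+1}$. Let $F_d(z)=\sum_{j<d}f(j)z^j$. We show by induction that stage $d$ starts from the coefficients of $G_{r_d}(F_d)$ and ends with those of $G_{r_{2d}}(F_{2d})$. The start is correct for $d=1$, since $F_1=0$.

Fix $d$ and let $v_r,w_r$ be the generating functions of $v(d,r;\cdot)$ and $w(d,r;\cdot)$. The recursion \eqref{v} states that
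$$v_r(0)=p(r)\quad\text{ and }\quad zv_r'=(r+1)\,zF_d'\,v_{r+1}.$$
By \eqref{Gr} and the chain rule, the series $G_r(F_d)$ satisfy the same equations. Hence $v_r=G_r(F_d)$ for $r=r_d,\ldots,r_{2d}$. With $\rho=r_{2d}$ and $\Delta=F_{2d}-F_d$, equation \eqref{w} reads $w_r=v_r+\frac{r+1}{r+1-\rho}\,\Delta\,w_{r+1}$. Iterating it gives
$$w_\rho=\sum_{i=0}^{\lfloor n/d\rfloor}\binom{\rho+i}{i}\Delta^i\,G_{\rho+i}(F_d)=G_\rho(F_d+\Delta).$$
The last equality is Taylor's formula, because $\Delta^i$ vanishes modulo $z^{n+1}$ for $i>n/d$. This completes the induction, and the last stage ends with $G(F)$.

Stage $d$ has at most $n^2/d$ pairs $(r,k)$ with $k\geq1$, and each needs at most $2d+O(1)$ multiplications and additions. Summing over the $\nu$ stages gives the count. Only the vectors for $r$ and $r+1$ have to be kept.

Say that a computed number has order $\ell$ if it lies between $(1-u)^\ell$ and $(1+u)^\ell$ times its exact nonnegative value. Data and constants have order $1$. From operands of orders $\ell$ and $\ell'$, an addition produces order $\max(\ell,\ell')+1$ and a multiplication produces order $\ell+\ell'+1$. Thus $jf(j)$ has order $3$, and a step from $r+1$ to $r$ raises the largest order by at most $\log_2d+7$. The results therefore have order $1+n\sum_{i\geq0}(i+7)2^{-i}=16n+1$.
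\end{proof}

\begin{remark}
A Taylor expansion around a truncation of $F$ is the basis of the second composition algorithm of Brent and Kung \cite{BK}. They truncate once and use the chain rule to pass from $G^{(r)}$ to $G^{(r+1)}$. That requires a division of power series and hence subtractions. We use the chain rule in the opposite direction, where it preserves positivity, and only one series has to be handed from each stage to the next. Blocks of doubling length are familiar from the bit-burst evaluation of functions \cite{BZ}.
\end{remark}

\begin{remark}
For claims in $\nat_0^\ell\setminus\{0\}$ with fixed $\ell\geq2$, read $j$ and $k$ as vectors and use their coordinate sums in the scalar factors and summation limits. The proof is unchanged, with $\sum_iz_i\partial_i$ in place of $z\frac{d}{dz}$. Stage $d$ now costs $O(n^{\ell+1}d^{\ell-1})$. So all $q(k)$ with coordinate sum at most $n$ are found in $O(n^{2\ell})$ operations, and the logarithm disappears.
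\end{remark}

In the model of \cite{FKS} there are $X_0$ initial claims, and every claim independently causes a Poisson number of further claims. We may now allow any distribution in both places, so that $Z$ has a general Lagrangian distribution.

\begin{cor}\label{branch}
Let the number of initial claims, the number of claims caused by one claim, and the claim sizes in $\nat$ have arbitrary given distributions, all variables being independent. Then the probabilities that the total size of all claims equals $0,\ldots,n$ can be computed with $O(n^2\log n)$ additions and multiplications of nonnegative numbers.
\end{cor}
\begin{proof}
We use Newton's iteration in its combinatorial form; cf.\ \cite{PSS}. Let $\Phi$ be the generating function of the number of claims caused by one claim. Let $H(z)=\sum_{k\geq1}h(k)z^k$ be that of the total size of one claim and all its descendants. Then $H=F\,\Phi(H)$ modulo $z^{n+1}$. Suppose that $H_\ell=\sum_{k\leq\ell}h(k)z^k$ is known, starting with $H_0=0$. As $(H-H_\ell)^2$ vanishes modulo $z^{2\ell+2}$, we get
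$$h(k)=[z^k]\,F\Phi(H_\ell)+\sum_{\ell<j<k}h(j)\,[z^{k-j}]\,F\Phi'(H_\ell)\quad\text{ for }\ell<k\leq\min(2\ell+1,n).$$
By Theorem \ref{rec} this step takes $O((\ell+1)^2\log(\ell+2))$ operations. The sum over all steps is $O(n^2\log n)$. One more application of Theorem \ref{rec} compounds $H$ with $X_0$.
\end{proof}

\section{Evaluation in nearly linear time}

We now count bit operations on a random access machine. The data are given in floating point form, and each is either zero or lies in $[e^{-W},1]$ for a known $W\in\nat$. The symbol $\Ot$ suppresses factors that are polynomial in the logarithms of $n$, of $W$ and of its argument. Data as small as $1/n!$ are thus harmless.

Assume $f\neq0$, and let $j_-\leq j_+$ be the extreme points of its support. The \emph{log-concave majorant} $\hat f$ vanishes outside $[j_-,j_+]$, and on this interval $\log\hat f$ is the least concave majorant of $\log f$.

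\begin{theorem}\label{fast}
Let the distribution of $Z$ be arbitrary, and let $b\geq1$ and $\kappa\geq0$ be given.
\begin{enumerate}
\item[(a)] If $\hat f(j)\leq e^\kappa f(j)$ for all $j$, then $q(0),\ldots,q(n)$ can be computed with relative error at most $2^{-b}$ in $\Ot(n(b+\kappa))$ bit operations.
\item[(b)] If $\hat f(j)\leq e^\kappa P\{U_1\geq j\}$ for all $j$, and if $P\{Z>n\}$ and $P\{U_1>n\}$ are among the data, then the same holds for $P\{T>0\},\ldots,P\{T>n\}$.
\end{enumerate}
The algorithms are deterministic and read $O(b+\kappa+\log(nW))$ digits of each datum.
\end{theorem}

\begin{remark}\label{examples}
The condition in (a) holds whenever $e^{-\kappa}h\leq f\leq h$ for some log-concave sequence $h$ supported on an interval. For a fixed Pareto, gamma or lognormal distribution, rounded up to integers, a constant or geometric $h$ gives $\kappa=O(\log^2n)$. The condition in (b) is weaker. Since $\hat f\leq1$, it always holds with $\kappa=-\log P\{U_1\geq j_+\}$. In particular it holds with $\kappa=\log\ell$ for the empirical distribution of any $\ell$ observed claims.
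\end{remark}

We will deduce Theorem \ref{fast} from a result without conditions on $f$. Define
$$\Lambda(t)=\log F(e^t),\qquad\phi(m,k)=\inf_{t\in\rr}\big(m\Lambda(t)-tk\big),\qquad\bar q(k)=\max_{1\leq m\leq n}p(m)\,e^{\phi(m,k)}.$$
The inequality $f^{*m}(k)\leq e^{\phi(m,k)}$ is the Chernoff bound. We call $(m,k)\in\{1,\ldots,n\}^2$ \emph{admissible} if $mj_-\leq k\leq mj_+$. For the other pairs $\phi(m,k)=-\infty$.

\begin{theorem}\label{chern}
Let $p(1),\ldots,p(n)$ be any numbers in $\{0\}\cup[e^{-W},1]$, with no condition on their sum, and let $q(k)=\sum_mp(m)f^{*m}(k)$. For $L\geq1$ one can compute numbers $\tilde q(k)$ with
$$|\tilde q(k)-q(k)|\leq e^{-L}\,\bar q(k)\quad\text{ for }k=1,\ldots,n$$
in $\Ot(nL)$ bit operations.
\end{theorem}

Note that $p$ enters $\bar q$ itself, and not through a majorant. This is what admits arbitrary claim numbers. Theorem \ref{chern} is proved in Sections 3.2--3.4.

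\subsection{Sharpness of the Chernoff bound}

The Chernoff bound is attained up to a power of $n$ once a single summand is replaced by its majorant.

\begin{lemma}\label{sharp}
For $1\leq m,k\leq n$ we have
$$e^{\phi(m,k)}\leq16\,n^6\sum_{j\geq1}\hat f(j)\,f^{*(m-1)}(k-j).$$
\end{lemma}
\begin{proof}
We may assume that $(m,k)$ is admissible. If $k=mj_\pm$, then $e^{\phi(m,k)}=f(j_\pm)^m$ and the assertion is clear. Otherwise choose $t$ with $m\Lambda'(t)=k$, and put $f_t(j)=f(j)e^{tj-\Lambda(t)}$ and $\hat f_t(j)=\hat f(j)e^{tj-\Lambda(t)}$. We have to show
$$\Sigma:=\sum_j\hat f_t(j)\,f_t^{*(m-1)}(k-j)\geq\frac1{16n^6}.$$
Let $\xi_1,\ldots,\xi_m,\xi_1',\ldots,\xi_m'$ be i.i.d.\ with distribution $f_t$, and let $S=\sum\xi_i$ and $S'=\sum\xi_i'$. Since $\Sigma\geq P\{S=k\}$, we may assume $P\{S\neq k\}\geq\frac12$. As $\Exp[S]=k$, this gives $\Exp[(S-k)^+]=\Exp[(k-S)^+]\geq\frac14$. Using $|S-k|\leq n^2$ we obtain
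$$P\{S<k<S'\}\geq(4n^2)^{-2}.$$
On this event replace $\xi_1,\xi_2,\ldots$ by $\xi_1',\xi_2',\ldots$ one at a time. For some $i$ we have $A_i+\xi_i<k\leq A_i+\xi_i'$, where $A_i=\xi_1'+\cdots+\xi_{i-1}'+\xi_{i+1}+\cdots+\xi_m$. The variables $A_i,\xi_i,\xi_i'$ are independent, so
$$\frac1{16n^4}\leq m\sum_jf_t^{*(m-1)}(k-j)\,P\{\xi_1<j\}\,P\{\xi_1\geq j\}.$$
The sequence $\hat f_t\geq f_t$ is unimodal. It is therefore nondecreasing up to $j$ or nonincreasing from $j$ on, and one of the last two probabilities is at most $n\hat f_t(j)$. Hence the right-hand side is at most $n^2\Sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fast}, given Theorem \ref{chern}]
Let $C=16n^6e^\kappa$, and choose $L=O(b+\kappa+\log n)$ with $nCe^{-L}\leq2^{-b-3}$. In case (a), Lemma \ref{sharp} yields $\bar q(k)\leq Cq(k)$. Together with $q(0)=p(0)$ this proves the assertion.

In case (b) write $S_m=U_1+\cdots+U_m$. Lemma \ref{sharp} now yields
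\begin{equation}\label{tail}
e^{\phi(m,i)}\leq C\,P\{S_{m-1}<i\leq S_m\}\leq C\,P\{S_m\geq i\},
\end{equation}
and so $\bar q(i)\leq CP\{T\geq i\}$. If we replace $q$ by $\tilde q$ in
$$P\{T>k\}=\sum_{k<i\leq n}q(i)+P\{T>n\},$$
the error is thus at most $nCe^{-L}P\{T>k\}$.

It remains to compute the single number $P\{T>n\}$. Decomposing according to the first claim that takes the sum beyond $n$, we get
$$P\{T>n\}=\sum_{i=0}^nq_1(i)\,P\{U_1>n-i\},\quad\text{ where }\quad q_1(i)=\sum_{m=0}^nP\{Z>m\}f^{*m}(i).$$
Here $q_1(0)=P\{Z>0\}$, and for $i\geq1$ we apply Theorem \ref{chern} with the weights $P\{Z>m\}$. By \eqref{tail},
\begin{align*}
\bar q_1(i)\,P\{U_1>n-i\}&\leq C\max_mP\{Z>m,\ S_m\geq i,\ U_{m+1}>n-i\}\\
&\leq C\,P\{T>n\}.
\end{align*}
So this error is at most $nCe^{-L}P\{T>n\}$. The tails of $Z$ and $U_1$ are sums of nonnegative data. They and the displayed sums are formed in $O(n)$ floating point operations with $O(L)$ digits, which adds a relative error below $2^{-b-1}$.
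\end{proof}

\subsection{Subdivision into cells}

We turn to Theorem \ref{chern}. The plan is to cut the $(m,k)$-plane into cells. Where the optimal tilt $t$ varies little, one Fourier inversion handles a whole cell. Where it varies much, most cells turn out to be negligible. Dyadic boxes on which logarithms are nearly linear are also used by Bringmann and Cassis \cite{BC} for the min-plus convolution of two nearly convex sequences.

By appending zeros to $p$ and $f$ we may assume that $n+1$ is a power of two. It suffices to reach the error $(n+1)e^{2-L}\bar q(k)$ for integers $L\geq10+\log n$, since $L$ may be increased by $O(\log n)$. The $k$ with $\bar q(k)=0$ are those outside all intervals $[mj_-,mj_+]$ with $p(m)>0$. We find them in $\Ot(n)$ operations and return $\tilde q(k)=0$ for them.

The optimal tilt can be infinite or ill-conditioned, so we regularize it. Put
$$B=4(nW+L),\qquad\eps=\frac1{nB^2},\qquad\Psi(t)=\Lambda(t)+\frac\eps2\,t^2.$$
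Then $\Psi'$ is an increasing bijection of $\rr$, and we denote its inverse by $\tau$. For real $m>0$ and $k$ let
$$\psi(m,k)=\min_t\big(m\Psi(t)-tk\big)\geq\phi(m,k).$$
The minimum is attained at $\tau(k/m)$, and
\begin{equation}\label{dpsi}
\frac{\partial\psi}{\partial k}(m,k)=-\tau(k/m).
\end{equation}
By Lemma \ref{oracle} in the Appendix, after $\Ot(n)$ operations of preprocessing each value of $\Psi$, $\tau$ or $\psi$ that we need is available with error $B^{-10}$ in $\Ot(1)$ operations. We will measure errors against
$$V(k)=\max_{m\in\{1,\ldots,n\}}p(m)\,e^{\psi(m,k)}.$$

\begin{lemma}\label{V}
If $k\in\{1,\ldots,n\}$ and $\bar q(k)>0$, then $V(k)\leq e^2\bar q(k)$.
\end{lemma}
\begin{proof}
Let $t_0=W+\log n\leq B$. Since $F(1)\leq1$ and $f(j_+)\geq e^{-W}$, we have
$$0\leq\Lambda(t)-tj_+-\log f(j_+)\leq\log(1+e^{W-t})\quad\text{ for }t\geq0,$$
and the right-hand side is at most $1/n$ at $t=t_0$. Let $(m,k)$ be admissible. It follows that $m\Lambda(t)-tk\geq-nW$ for $t\geq0$, and that for $t\geq t_0$
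$$m\Lambda(t)-tk\geq m\log f(j_+)+t_0(mj_+-k)\geq m\Lambda(t_0)-t_0k-1.$$
The corresponding bounds for negative $t$ follow with $j_-$. So restricting the infimum in $\phi$ to $|t|\leq t_0$ raises it by at most $1$. On this range $m\eps t^2\leq1$, whence $\psi(m,k)\leq\phi(m,k)+2$. Moreover $\phi(m,k)\geq-nW$, so that $\bar q(k)>0$ implies $\bar q(k)\geq e^{-(n+1)W}$.

If $(m,k)$ is not admissible, then $k\geq mj_++1$ or $k\leq mj_--1$. Taking $t=B$ or $t=-B$, respectively, gives $\psi(m,k)\leq-B+\frac12\leq-(n+1)W$.
\end{proof}

Every admissible pair lies in exactly one \emph{block} $[M,2M)\times[K,2K)$, where $M\leq K\leq n$ are powers of two. Fix a block. For $s\in\{K,K/2,\ldots,1\}$ and $\sigma=sM/K$, its \emph{cells of size $s$} are the rectangles
$$Q=[i\sigma,(i+1)\sigma)\times[js,(j+1)s)\quad\text{ with integers }K/s\leq i,j<2K/s.$$
A cell of size $s>1$ is the \emph{parent} of four cells of size $s/2$. For $(m,k)\in Q$ the ratio $k/m$ lies in the interval
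$$R(Q)=\left[\frac{js}{(i+1)\sigma},\frac{(j+1)s}{i\sigma}\right]\quad\text{ of length }\quad|R(Q)|=\frac KM\cdot\frac{i+j+1}{i(i+1)}\leq\frac{3s}M.$$
We compute $s\,|\tau(R(Q))|$ with error at most $1$, and call $Q$ \emph{steep} if the result is at least $8L$ and \emph{flat} otherwise. Thus
\begin{equation}\label{steep}
|\tau(R(Q))|\geq7L/s\ \text{ for steep }Q,\qquad|\tau(R(Q))|\leq9L/s\ \text{ for flat }Q.
\end{equation}

\subsection{Flat cells}

\begin{lemma}\label{flat}
Let $Q=I\times J$ be a cell of size $s$ that is the whole block or has a steep parent. Suppose that $Q$ is flat or that $s=1$. Then the sums $\sum_{m\in I\cap\nat}p(m)f^{*m}(k)$, $k\in J\cap\nat$, can be computed with errors at most $e^{-L}V(k)$ in altogether $\Ot(sL)$ bit operations.
\end{lemma}
\begin{proof}
In this proof $m$ and $k$ range over the integers in $I$ and $J$, and $m_0,k_0$ are the smallest of them. We may assume that $p(m)>0$ for some $m$. Put $\delta=L/s$.

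\emph{Step 1: Choice of the tilt.} There is an interval $R^*\supset R(Q)$ with
\begin{equation}\label{frame}
|R^*|\leq6s/M\quad\text{ and }\quad|\tau(R^*)|\geq3\delta.
\end{equation}
If $Q$ has a steep parent $Q'$, take $R^*=R(Q')$. If $Q$ is the block, take $R^*=[0,2K/M]$. To verify the second inequality in this case, note that $\Lambda'\geq1$ gives $\tau(0)\leq-1/\eps$. For $y\leq\tau(0)+3L$ we therefore have $y\leq-B$ and
$$j_-\leq\Lambda'(y)\leq j_-+ne^{W+y}\leq j_-+\tfrac12.$$
Since $\Psi'(\tau(0))=0$, it follows that $\Psi'(\tau(0)+3L)\leq\frac12+3L\eps\leq2K/M$. Hence $|\tau(R^*)|\geq3L\geq3\delta$.

By \eqref{frame} we can compute a dyadic rational $t$ with
$$[t-\delta,t+\delta]\subset\tau(R^*)\quad\text{ and }\quad|t-\tau(k_0/m_0)|\leq2\delta.$$
Indeed, shorten $\tau(R^*)$ by $\frac75\delta$ at both ends, project $\tau(k_0/m_0)$ onto the remaining interval, and approximate the result within $\frac25\delta$. Then $|t-\tau(k/m)|\leq11\delta$ for all $m,k$. For flat $Q$ this follows from \eqref{steep}, and for $s=1$ the only pair is $(m_0,k_0)$.

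On $\tau(R^*)$ the function $\chi(y)=m\Psi(y)-yk$ satisfies $|\chi'|\leq m|R^*|\leq12s$. Consequently, for all $m,k$,
\begin{equation}\label{chi}
\chi(t)\leq\psi(m,k)+132L\quad\text{ and }\quad\chi(t\pm\delta)\leq\chi(t)+12L.
\end{equation}

\emph{Step 2: Reduction to absolute errors.} Compute a dyadic rational $\mu$ with $\Psi(t)\leq\mu\leq\Psi(t)+1/n$. The sequence $g(j)=f(j)e^{tj-\mu}$ has total mass at most $1$. Let $c_m=p(m)e^{m\mu}$, and compute a power of two $c$ with $\max_mc_m\leq c\leq4\max_mc_m$. Then
$$\sum_mp(m)f^{*m}(k)=ce^{-tk}\,x(k),\quad\text{ where }\quad x(k)=\sum_m\frac{c_m}c\,g^{*m}(k).$$
The first inequality in \eqref{chi} gives $ce^{-tk}\leq4e^{132L+1}V(k)\leq e^{133L}V(k)$. So it suffices to compute $x(k)$ with absolute error $e^{-135L}$ and to multiply with $O(L)$ digits.

\emph{Step 3: Localization.} The second inequality in \eqref{chi} gives
\begin{equation}\label{mgf}
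\sum_yg^{*m}(y)\,e^{\pm\delta(y-k)}=\Big(\sum_jg(j)\,e^{\pm\delta(j-k/m)}\Big)^m\leq e^{\chi(t\pm\delta)-\chi(t)}\leq e^{12L}.
\end{equation}
Let $N=256s$. By \eqref{mgf} and Markov's inequality, $g^{*m}$ has mass at most $2e^{-244L}$ on $\{|y-k|\geq N\}$, and $g$ has mass at most $2e^{-244L}$ on $\{|j-k_0/m_0|\geq N\}$. Let $\tilde g$ be $g$ with the latter part removed. Then $g^{*m}-\tilde g^{*m}$ is nonnegative and has mass at most $2ne^{-244L}$. Therefore $x(k)$ differs from
$$\tilde x(k)=\sum_m\frac{c_m}c\sum_{y\equiv k\ (\mathrm{mod}\ N)}\tilde g^{*m}(y)$$
by at most $2n(n+1)e^{-244L}\leq e^{-200L}$.

\emph{Step 4: Fourier inversion.} With a primitive $N$-th root of unity $\zeta$, put
$$z_l=\sum_j\tilde g(j)\zeta^{jl}\quad\text{ and }\quad\Pi(z)=\sum_m\frac{c_m}c\,z^{m-m_0}.$$
Then $|z_l|\leq1$, the degree of $\Pi$ is less than $s$, and
$$\tilde x(k)=\frac1N\sum_{l=0}^{N-1}\zeta^{-kl}\,z_l^{m_0}\,\Pi(z_l).$$
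We compute the at most $2N$ values of $\tilde g$, obtain the $z_l$ by a Fourier transform, and round them into the unit disk. We then find the $\Pi(z_l)$ by fact (F2) of the Appendix, the $z_l^{m_0}$ by repeated squaring, and $\tilde x$ by a second transform. On the unit disk $z^{m_0}\Pi(z)$ is bounded by $n$ and has Lipschitz constant at most $n^2$. So errors $e^{-150L}$ in each of these computations are small enough, and the cost is $\Ot(sL)$.
\end{proof}

\subsection{Steep cells}

Cells of the same block and size with the same index sum $i+j$ are said to lie on an \emph{antidiagonal}. The next lemma is a quantitative form of the elimination step in the search of Monge matrices \cite{AKMSW}.

\begin{lemma}\label{duel}
Among seven steep cells of size $s$ on an antidiagonal we can find, in $\Ot(s)$ bit operations, one whose integer points $(m,k)$ all satisfy
$$p(m)f^{*m}(k)\leq p(m)\,e^{\psi(m,k)}\leq e^{-L}V(k).$$
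\end{lemma}
\begin{proof}
Order the cells by their first index. Let the first be $I_1\times J_1$, the last $I_2\times J_2$, and the fourth $Q=I\times J$ with indices $(i,j)$. Then $J_1$ lies to the right of $J$, and $J_2$ to the left. For $m_1\in I_1$ and $m_2\in I_2$ we have $m_1\leq(i-2)\sigma$ and $m_2\geq(i+3)\sigma$. Since $i+1\leq2K/s\leq2j$, every $y\in J$ satisfies
$$\frac y{m_1}\geq\frac{js}{(i-2)\sigma}\geq\frac{(j+1)s}{i\sigma}\quad\text{ and }\quad\frac y{m_2}\leq\frac{(j+1)s}{(i+3)\sigma}\leq\frac{js}{(i+1)\sigma}.$$
Thus $[y/m_2,y/m_1]\supset R(Q)$. By \eqref{dpsi}, the function $D(y)=\psi(m_2,y)-\psi(m_1,y)$ has derivative $\tau(y/m_1)-\tau(y/m_2)$. This is nonnegative for all $y>0$, and by \eqref{steep} it is at least $7L/s$ on $J$. With the midpoint $y_0$ of $J$ we get
\begin{equation}\label{gap}
D(k)\geq D(y_0)+3L\ \text{ on }J_1,\qquad D(k)\leq D(y_0)-3L\ \text{ on }J_2.
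\end{equation}

Consider
$$\gamma_\ell=\max_{m\in I_\ell\cap\nat}\big(\log p(m)+\psi(m,y_0)\big),\qquad\ell=1,2,$$
where an empty maximum is $-\infty$. If $\gamma_\ell=-\infty$, we select $I_\ell\times J_\ell$. Otherwise $O(s)$ evaluations of $\psi$ certify one of the inequalities $\gamma_1\leq\gamma_2+1$ and $\gamma_2\leq\gamma_1+1$. In the first case let $m_2$ attain $\gamma_2$. For every integer point $(m_1,k)$ of $I_1\times J_1$, the first part of \eqref{gap} gives
\begin{align*}
\log p(m_1)+\psi(m_1,k)&\leq\log p(m_1)+\psi(m_2,k)-D(y_0)-3L\\
&\leq\gamma_1-\gamma_2+\log p(m_2)+\psi(m_2,k)-3L\\
&\leq\log V(k)-L.
\end{align*}
So we select $I_1\times J_1$. In the second case the same calculation with the second part of \eqref{gap} applies to $I_2\times J_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{chern}]
Each block is treated separately. We start with the list $\mathcal L_K$ that contains only the block, and do the following for $s=K,K/2,\ldots,1$.
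\begin{enumerate}
\item Evaluate the flat cells of $\mathcal L_s$ by Lemma \ref{flat} and remove them. If $s=1$, do this with all cells.
\item As long as some antidiagonal has seven remaining cells, discard one of them by Lemma \ref{duel}.
\item Split each remaining cell into its four children. These form $\mathcal L_{s/2}$.
\end{enumerate}
Only steep cells are split, so Lemma \ref{flat} is applicable in (1). There are fewer than $2K/s$ antidiagonals, so at most $12K/s$ cells are split. Hence every list $\mathcal L_s$ has at most $24K/s$ cells. Each of them is classified once and is then evaluated, discarded or split, at cost $\Ot(sL)$. One size thus costs $\Ot(KL)$. There are $O(\log n)$ sizes and $O(\log^2n)$ blocks, so the total is $\Ot(nL)$.

For $k$ with $\bar q(k)>0$ let $\tilde q(k)$ be the sum of all values computed for $k$. Every pair $(m,k)$ with $f^{*m}(k)>0$ lies in exactly one evaluated or discarded cell. Each discarded integer point causes an error of at most $e^{-L}V(k)$, and so does each evaluated cell that contains an integer point $(m,k)$. For fixed $k$ there are at most $n$ such contributions. Floating point summation with $O(L)$ digits adds at most $e^{-L}V(k)$. By Lemma \ref{V} the total error is at most $(n+1)e^{2-L}\bar q(k)$, as required.
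\end{proof}

\subsection{Compound distributions with Borel summands}

In \cite{FKS} the claim number is $Z=Y_1+\cdots+Y_{X_0}$, where the $Y_i$ are independent of each other and of $X_0$ and have the Borel distribution
$$f_\lambda(j)=\frac{(\lambda j)^{j-1}}{j!}\,e^{-\lambda j},\qquad j\in\nat.$$
Closed formulas are derived there for Poisson, Bartlett and Delaporte distributions of $X_0$ and for certain mixtures. Up to polylogarithmic factors, an arbitrary $X_0$ is as easy to handle as one with a closed formula.

\begin{cor}\label{borel}
Fix a rational $\lambda\in(0,1]$, and let $P\{X_0=m\}\in\{0\}\cup[e^{-W},1]$ be given for $m\leq n$. Then $P\{Z=0\},\ldots,P\{Z=n\}$ can be computed with relative error $2^{-b}$ in $\Ot(nb)$ bit operations. If the claim sizes satisfy the assumptions of Theorem \ref{fast}(a), then $q(0),\ldots,q(n)$ can be computed with this accuracy in $\Ot(n(b+\kappa))$ bit operations.
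\end{cor}
\begin{proof}
Let $h(j)=(\lambda e^{1-\lambda})^j/(\lambda\sqrt{2\pi})$. Stirling's bounds $\sqrt{2\pi}\leq j!\,e^jj^{-j-1/2}\leq e$ give
$$\frac{h(j)}{2n^{3/2}}\leq f_\lambda(j)\leq h(j)\quad\text{ for }j=1,\ldots,n.$$
So Theorem \ref{fast}(a) applies to $X_0$ and $f_\lambda$, with $\log(2n^{3/2})$ in the role of $\kappa$ and with $W$ increased by $O(n)$. The $f_\lambda(j)$ are computed to the required precision in $\Ot(nb)$ operations. The nonzero $P\{Z=k\}$ with $k\leq n$ are at least $e^{-W-O(n)}$. A second application of Theorem \ref{fast}(a), after computing these probabilities to $O(b+\kappa+\log(nW))$ digits, gives $q$.
\end{proof}

\section{Lower bounds and overview}

The min-plus convolution of two vectors $a,a'\in\{0,\ldots,A\}^r$ has the entries $\min_{i+j=l}(a_i+a_j')$. The \emph{min-plus convolution hypothesis} is the conjecture that for no $\eta>0$ it can be computed in time $r^{2-\eta}(\log A)^{O(1)}$; see \cite{CMWW}.

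\begin{theorem}\label{lower}
\begin{enumerate}
\item[(a)] Every straight-line program that computes the polynomials \eqref{q} from the variables $p(m),f(j)$ and positive rational constants by additions and multiplications has at least $(\lfloor n/12\rfloor-1)^2$ additions, for $n\geq12$.
\item[(b)] Fix a claim number distribution with $p(2)>0$, and let $\eta>0$. Suppose that for all claim size distributions $q(0),\ldots,q(n)$ can be computed within a factor $2$ in $\Ot(n^{2-\eta})$ bit operations. Then the min-plus convolution hypothesis is false.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $r=\lfloor n/12\rfloor$. Put $f(4r+i)=x_i$ and $f(6r+i)=y_i$ for $0\leq i<r$, and let $f$ vanish elsewhere. The remaining mass of $U_1$ is placed beyond $n$. A total in $[10r,12r-2]$ can then only arise from exactly one claim of each group. Hence
\begin{equation}\label{conv}
q(10r+l)=2p(2)\sum_{i+j=l}x_iy_j\quad\text{ for }l=0,\ldots,2r-2.
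\end{equation}
Schnorr \cite{Sch} proved that convolving two vectors of length $r$ by additions, multiplications and positive rational constants takes at least $(r-1)^2$ additions. Substituting $p(2)=\frac12$, and zero for the unused variables, gives (a).

For (b) we use the standard encoding of minima in exponents. Take $\gamma=\lceil\log_2(8r)\rceil$, $x_i=2^{-\gamma(a_i+1)}$ and $y_j=2^{-\gamma(a_j'+1)}$. These numbers have sum less than $1$, and $W=O(\gamma(A+1))$. If $c_l=\min_{i+j=l}(a_i+a_j')$, then an approximation of the sum in \eqref{conv} within a factor $2$ lies between $\frac12\,2^{-\gamma(c_l+2)}$ and $2r\,2^{-\gamma(c_l+2)}$. For different integers $c_l$ these ranges are separated by a factor of at least $2$, so $c_l$ can be read off.
\end{proof}

Table \ref{tab} compares the results with Panjer's recursion. We have not optimized the constants in Section 3. In its present form that section establishes a complexity bound, whereas \eqref{v} and \eqref{w} can be programmed as they stand. We leave open whether the logarithm in Theorem \ref{rec} can be removed. We also leave open whether Theorem \ref{fast}(a) extends, like part (b), to empirical claim size distributions with gaps in their support.

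\begin{table}[ht]
{\footnotesize
\begin{tabular}{|l|l|l|l|l|}\hline
$\phantom{\Big|}$claim number & claim sizes & output & cost & source\\ \hline\hline
$\phantom{\Big|}$Poisson, neg.\ binomial & arbitrary & $P\{T=k\}$ & $O(n^2)$ & \cite{Pan}\\ \hline
$\phantom{\Big|}$arbitrary & arbitrary & $P\{T=k\}$ & $O(n^2\log n)$ & Thm.\ \ref{rec}\\ \hline
$\phantom{\Big|}$general branching & arbitrary & $P\{T=k\}$ & $O(n^2\log n)$ & Cor.\ \ref{branch}\\ \hline\hline
$\phantom{\Big|}$arbitrary & $\hat f\leq e^\kappa f$ & $P\{T=k\}$ & $\Ot(n(b+\kappa))$ & Thm.\ \ref{fast}(a)\\ \hline
$\phantom{\Big|}$arbitrary & Borel & $P\{T=k\}$ & $\Ot(nb)$ & Cor.\ \ref{borel}\\ \hline
$\phantom{\Big|}$arbitrary & $\ell$ observations & $P\{T>k\}$ & $\Ot(n(b+\log\ell))$ & Thm.\ \ref{fast}(b)\\ \hline
\end{tabular}}
\vspace*{1ex}
\caption{\small Cost of all values with $k\leq n$. The upper rows count arithmetic operations. The lower rows count bit operations for relative error $2^{-b}$.}\label{tab}
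\end{table}

\appendix
\section*{Appendix}
\renewcommand{\thesection}{A}
\setcounter{equation}{0}
\setcounter{theorem}{0}

Section 3 uses the following known facts. In them $E$ bounds the absolute values of all floating point exponents, and $\Ot$ also suppresses powers of $\log E$. In our applications $E=B^{O(1)}$.

\begin{enumerate}
\item[(F1)] Arithmetic operations and elementary functions with $\ell$ digits cost $\Ot(\ell)$ bit operations \cite{BZ}. The discrete Fourier transform of $N$ numbers whose absolute values sum to at most $2^\ell$ can be computed with absolute error $2^{-\ell}$ in $\Ot(N\ell)$ bit operations; see Proposition 2 in \cite{Mor}.
\item[(F2)] (Moroz \cite{Mor}, Theorem 2.) A polynomial of degree at most $N$, whose coefficients have absolute sum at most $2^\ell$, can be evaluated at $N$ points of the unit disk with absolute error $2^{-\ell}$ in $\Ot(N\ell)$ bit operations.
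\item[(F3)] (Imbach and Moroz \cite{IM}, Theorem 1.1.) Let $\sum_{j\leq n}a_jz^j$ have floating point coefficients, and let $\ell>\log_2n$. After $\Ot(n\ell)$ bit operations of preprocessing, its value at any floating point number $z$ can be computed with error at most $2^{-\ell}\sum_j|a_j||z|^j$ in $\Ot(\ell^2)$ bit operations.
\end{enumerate}

\begin{lemma}\label{oracle}
Fix $c>0$. After $\Ot(n)$ bit operations of preprocessing, each of $\Psi(t)$, $\tau(x)$ and $\psi(m,k)$ can be computed with absolute error $B^{-c}$ in $\Ot(1)$ bit operations, for rational arguments with numerators and denominators of size $B^{O(1)}$.
\end{lemma}
\begin{proof}
Apply (F3) to $F$ with $\ell=O(\log B)$. As $f\geq0$ and $e^t>0$, the error in (F3) is a relative error of $F(e^t)$. Rounding $e^t$ and the $f(j)$ to $\ell$ digits adds a relative error $O(n2^{-\ell})$. Taking logarithms gives $\Psi(t)$ up to any fixed power of $1/B$.

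The derivatives $\Lambda'$ and $\Lambda''$ are the mean and variance of a distribution on $\{1,\ldots,n\}$. Hence
$$\eps\leq\Psi''\leq n^2+1\quad\text{ and }\quad|\tau(x)|\leq(|x|+n)/\eps,$$
where $n\leq B$ and $1/\eps\leq B^3$. Difference quotients therefore give $\Psi'$ with error $\eta$, for any fixed power $\eta$ of $1/B$. Bisection with these approximate values maintains an interval $[t_1,t_2]$ with $\Psi'(t_1)\leq x+\eta$ and $\Psi'(t_2)\geq x-\eta$. After $O(\log B)$ steps its length is at most $\eta$, and then $|t_1-\tau(x)|\leq\eta+\eta/\eps$. Finally, $\psi(m,k)=m\Psi(t)-tk$ at $t=\tau(k/m)$, and an error $\eta'$ in $t$ changes this value by at most $m(n^2+1)\eta'^2$.
\end{proof}

\end{document}
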